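# Minimax Intensity Estimation from Replicated Spatial Point Patterns with a Given Law of the Number of Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Hölder intensity on the unit cube is estimated from $n$ independent replicates of a point process. The number $M$ of points has a given law, whose mean is positive and smaller than the radius of the Hölder ball. The dependence within a pattern is unrestricted. For every such law and every $n$, the minimax $L^p$, pointwise and uniform risks are determined up to constants. They are attained by an estimator that uses the smoothness class but not the law of $M$. In this model the classical rate for the mean integrated square error is attainable if and only if $\mathsf EM^2<\infty$, and the classical pointwise and uniform rates if and only if $M$ is bounded. For power-law counts with infinite variance, a process is constructed on which the usual estimator with a nonnegative kernel loses a power of $n$, however its global bandwidth is selected.

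**Keywords:** intensity function; replicated spatial point patterns; minimax lower bound; heavy tails; kernel estimator

**Mathematics Subject Classification:** 62M30; 62G05; 62C20

## §1. Introduction

Replicated point patterns are recorded when the same spatial structure is observed in many subjects, as in the neuroanatomical study [1]. A first task is to estimate the intensity $\lambda$ of the underlying process $N$ on the window $D\subset\mathbb R^d$.

Zhao and Zhou [2] averaged the kernel estimator of Diggle [3] over $n$ replicates. They assumed two continuous derivatives for $\lambda$ and one for the second-order intensity $\lambda_2$, and obtained the rate $n^{-4/(4+d)}$ for the pointwise and integrated mean square errors. Assuming also that $N(D)$ is bounded, they proved the almost sure bound $O((\ln n/n)^{4/(4+d)})$ for the integrated square error (ISE). Van Lieshout [4] obtained the same pointwise rate under a bounded pair correlation function.

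Minimax theory is available for Poisson processes [5, 6]. For intensities of persistence diagrams, lower bounds have been obtained by reduction to density estimation [7]. Shimizu [8] studied kernel estimators for clusters of growing, nonrandom sizes with a common marginal density and smooth joint densities. These results do not say what can be achieved when a few replicates may hold many tightly clustered points, at places that depend on the size of the replicate.

This paper determines how far the hypotheses of [2] can be relaxed. We drop the condition on $\lambda_2$ and replace the bound on $N(D)$ by a prescribed law. For Hölder intensities on the unit cube we express the minimax risk, up to constants, as an explicit functional of that law. To our knowledge no such characterization was known. It gives necessary and sufficient conditions on $N(D)$ for the classical rates. It also gives the exact rates for power-law counts, which change form at tail index 2 and again at an index strictly between 1 and 2.

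Related phenomena are known in other models. Rare large observations limit the estimation of a mean under $q\le2$ moments [9], and heavy-tailed vector means under $\ell_p$ loss are treated in [10] by coordinatewise medians of means. Baraud and Maillard [11] bound the $\ell_1$ risk in heteroscedastic regression by an averaged $q$th moment. The exponent $\beta/(\beta+d)$ and the threshold $p=2+d/\beta$, which appear below for smoothness $\beta$, also occur in density estimation on unbounded domains [12, 13]. Our estimator combines the median of means [14] with the intersection-of-intervals form of Lepski's method [15, 16]. The lower bounds use the standard testing arguments in [17]. The new step is to distribute patterns of different sizes among cubes of different scales, and to show that this distribution is least favourable up to constants.

Section 2 defines the estimator and states the minimax results. Section 3 shows that bandwidth selection cannot make the kernel estimator optimal for power-law counts with infinite variance. Section 4 contains the proofs and Section 5 concludes.

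## §2. The Estimator and Its Minimax Properties

Let $D=[0,1)^d$, $\beta>0$, $L>0$ and $\ell=\lceil\beta\rceil-1$. The Hölder ball $\Sigma(\beta,L)$ consists of the functions on $D$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, those of order $\ell$ being $(\beta-\ell)$-Hölder with constant $L$.

Let $\mu$ be a law on $\{0,1,2,\dots\}$ with mean $m\in(0,L)$. Denote by $\mathcal P(\mu)$ the class of simple point processes $N$ on $D$ such that $M=N(D)$ has law $\mu$ and $N$ has an intensity $\lambda\in\Sigma(\beta,L)$. We observe independent copies $N_1,\dots,N_n$ and write $M_i=N_i(D)$. Fix $1\le p<\infty$.

We first define the estimator. Let $\mathcal D_j$ be the partition of $D$ into dyadic cubes of side $2^{-j}$. Write $h_Q$ for the side of a cube $Q$. For a function $f$ on $D$, let $f^Q$ be its copy translated and dilated to $Q$, extended by zero. Take an orthonormal basis $(\pi_\alpha)$ of the polynomials of degree at most $\ell$ in $L^2(D)$, and put
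$$K_j(s,s')=2^{jd}\sum_{Q\in\mathcal D_j}\sum_\alpha\pi_\alpha^Q(s)\pi_\alpha^Q(s').$$
This kernel reproduces such polynomials on each cube. By Taylor's formula there is $B=B(d,\beta,L)>0$ such that
$$\Big|\int_DK_j(s,s')\lambda(s')\,\mathrm ds'-\lambda(s)\Big|\le B2^{-j\beta},\qquad \lambda\in\Sigma(\beta,L).\tag{1}$$

Fix an integer $A>p$ and form $g=2A-1$ disjoint groups of $n'=\lfloor n/g\rfloor$ replicates. For group $l$ let
$$\bar\lambda_{jl}(s)=\frac1{n'}\sum_{i\in\text{group }l}\ \sum_{s'\in N_i}K_j(s,s').$$
Let $I_j(s)$ be the closed interval of half-length $2B2^{-j\beta}$ centred at the median of $\bar\lambda_{j1}(s),\dots,\bar\lambda_{jg}(s)$. Consider the nested sets
$$[0,L],\quad[0,L]\cap I_0(s),\quad[0,L]\cap I_0(s)\cap I_1(s),\quad\dots$$
The estimator $\widetilde\lambda_n(s)$ is the smallest point common to all those that are nonempty. If $n<g$, put $\widetilde\lambda_n=0$. The law $\mu$ is not used.

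To describe the risk, define for real $n,h>0$ and integers $x\ge0$
$$w_n(x,h)=\min\Big\{1,\frac{x}{nh^{\beta+d}}\Big\},\qquad v_n(x,h)=\big(w_n(x,h)-h^\beta\big)_+,\qquad G_n(h)=\mathsf E[Mv_n(M,h)].$$
All three are continuous and nonincreasing in $h$, with $G_n(0+)=m$ and $G_n(1)=0$. Hence there are unique $0<h_-\le h_+<1$ such that
$$G_n(h_-)=h_-^\beta,\qquad G_n(h_+)=h_+^{\beta+d}.$$
Roughly, $G_n(h)/h^{\beta+d}$ is the number of cubes of side $h$ in which a bump of height $h^\beta$ can be hidden. At $h_-$ these cubes fill $D$, and at $h_+$ there is only one. Finally put
$$\phi(x)=\max_{h_-\le h\le h_+}h^{(p-1)\beta}v_n(x,h),\qquad\Phi_{n,p}=\mathsf E[M\phi(M)],$$
$$h_\infty=\sup\big\{h\in(0,1):\ G_{n/t}(h)\ge\mathrm e^{t-1}h^{\beta+d}\text{ for some integer }t\ge1\text{ with }\mathrm e^{t-1}h^d\le1\big\}.$$
The definitions give
$$\Phi_{n,p}\ge\max\{h_-^{p\beta},\,h_+^{p\beta+d}\},\qquad h_\infty\ge h_+.\tag{2}$$

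**Theorem 1** Let $s_0$ be an interior point of $D$. For every $n\ge1$ and every law $\mu$ with mean $m\in(0,L)$,
$$\inf_{\widehat\lambda}\sup_{\mathcal P(\mu)}\mathsf E\|\widehat\lambda-\lambda\|_p^p\asymp\Phi_{n,p},\tag{3}$$
$$\inf_{\widehat\lambda}\sup_{\mathcal P(\mu)}\mathsf E|\widehat\lambda(s_0)-\lambda(s_0)|^p\asymp h_+^{p\beta},\tag{4}$$
$$\inf_{\widehat\lambda}\sup_{\mathcal P(\mu)}\mathsf E\|\widehat\lambda-\lambda\|_\infty^p\asymp h_\infty^{p\beta}.\tag{5}$$
The infima are over all estimators, including those that depend on $\mu$. The constants depend only on $d,\beta,L,p,m$, and in (4) also on $s_0$. The estimator $\widetilde\lambda_n$ attains all three upper bounds.

In the next two results $\mu$ is fixed, $n\to\infty$, and constants may depend on $\mu$. Write
$$a=\frac{\beta}{\beta+d},\qquad b=\frac\beta{2\beta+d}.$$

**Theorem 2** In the setting of Theorem 1 the following hold.

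(i) If $\mathsf EM^{\max\{2,\,1+pb\}}<\infty$, the risk (3) is of order $n^{-pb}$. Otherwise its ratio to $n^{-pb}$ tends to infinity.

(ii) If $M$ is bounded, the risks (4) and (5) are of orders $n^{-pb}$ and $(\ln n/n)^{pb}$ respectively. Otherwise their ratios to these rates tend to infinity.

Thus a second moment is exactly what the classical $L^p$ rate requires when $p\le2+d/\beta$. Beyond that value the required moment grows linearly in $p$. Part (ii) does not conflict with the pointwise results of [2, 4], because $\mathcal P(\mu)$ places no bound on $\lambda_2$.

**Corollary 3** In the setting of Theorem 1, suppose that $\mathsf P(M>x)\asymp x^{-q}$ for $x\ge1$, where $q>1$. Then the minimax mean integrated square error is of order
$$\Phi_{n,2}\asymp\begin{cases}n^{-2b},&q>2,\\[2pt](\ln n/n)^{2b},&q=2,\\[2pt] n^{-2\beta(q-1)/(q\beta+(q-1)d)},&1+a<q<2,\\[2pt] n^{-a}\ln n,&q=1+a,\\[2pt] n^{-(1+a)(q-1)/q},&1<q<1+a.\end{cases}$$

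For $q>1+a$ the lower bound comes from perturbations spread over the whole window. For $q<1+a$ it comes from a single cube. At $q=1+a$ all intermediate scales contribute equally, which produces the logarithm. For $\beta=q=2$, the rate $(\ln n/n)^{4/(4+d)}$, obtained in [2] as an almost sure upper bound for bounded counts, is the exact order of the minimax risk.

## §3. The Limits of Bandwidth Selection

The estimator analysed in [2] is
$$\widehat\lambda_{nh}(s)=\frac1{nh^d}\sum_{i=1}^n\sum_{s'\in N_i}k\Big(\frac{s-s'}h\Big),$$
and its error is measured on an interior region $D'$. We take $D'=[1/4,3/4]^d$ and write $\mathrm{ISE}(h)=\int_{D'}(\widehat\lambda_{nh}-\lambda)^2$. The next bound holds for all bandwidths simultaneously. It therefore covers least-squares and composite likelihood cross-validation, and also a bandwidth chosen with knowledge of $\lambda$.

**Theorem 4** Suppose that $\mathsf P(M>x)\asymp x^{-q}$ for $x\ge1$, where $1<q<2$. There is a simple point process with this count law, and with an infinitely differentiable intensity supported in $D'$, that has the following property. For every probability density $k$ on $\mathbb R^d$ and every $\delta>0$ there is $c>0$ such that
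$$\liminf_{n\to\infty}\mathsf P\Big(\inf_{h>0}\mathrm{ISE}(h)\ge c\,n^{-\frac{8(q-1)}{q(4+d)}}\Big)\ge1-\delta.$$

This process belongs to $\mathcal P(\mu)$ for $\beta=2$ and some $L$. For $\beta=2$, the exponents in the third and fifth cases of Corollary 3 are
$$\frac{4(q-1)}{2q+(q-1)d}\qquad\text{and}\qquad\frac{(q-1)(4+d)}{q(2+d)},$$
and both equal $a$ when $q=1+a$. Both exceed the exponent in Theorem 4, the first because $q<2$ and the second because $(4+d)^2>8(2+d)$. So the kernel estimator loses a power of $n$ for every $q\in(1,2)$. For example, when $d=2$ and $q=3/2$, its ISE is at least of order $n^{-4/9}$ in probability, whereas $\widetilde\lambda_n$ has risk $O(n^{-1/2}\ln n)$.

## §4. Proofs

The letters $c,C$ denote positive constants that may change from line to line. In the proof of Theorem 1 they depend only on the parameters listed there. We start with a standard truncation bound.

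**Lemma 5** If $\bar Y$ is the mean of $n$ independent copies of an integrable variable $Y$, then for $\delta>0$,
$$\mathsf P(|\bar Y-\mathsf EY|>\delta)\le\frac4\delta\,\mathsf E\Big[|Y|\min\Big\{1,\frac{|Y|}{n\delta}\Big\}\Big].$$

**Proof** Write $Y=Y\mathbf 1\{|Y|\le n\delta\}+Y\mathbf 1\{|Y|>n\delta\}$. At level $\delta/2$, apply Chebyshev's inequality to the centred mean of the first part and Markov's inequality to that of the second. □

**Proof of Theorem 1, upper bounds** The error of $\widetilde\lambda_n$ never exceeds $L$. If $n<g$, then $G_n(h)\ge mv_g(1,h)$, so $h_-\ge c$ and the bounds follow from (2). Assume $n\ge g$, so that $n'\ge n/(2g)$.

Suppose that $j$ is the first index with $\lambda(s)\notin I_j(s)$. Then $\lambda(s)$ and $\widetilde\lambda_n(s)$ both lie in $[0,L]\cap\bigcap_{i<j}I_i(s)$, which has length at most $C2^{-j\beta}$. If there is no such index, they are equal. Hence
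$$|\widetilde\lambda_n(s)-\lambda(s)|^p\le C\sum_{j\ge0}2^{-jp\beta}\mathbf 1\{\lambda(s)\notin I_j(s)\}.\tag{6}$$
By (1), the event $\lambda(s)\notin I_j(s)$ forces at least $A$ of the $g$ independent groups to satisfy
$$|\bar\lambda_{jl}(s)-\mathsf E\bar\lambda_{jl}(s)|>B2^{-j\beta}.\tag{7}$$

*Pointwise loss.* Let $s\in Q\in\mathcal D_j$ and $h=2^{-j}$. Put
$$r_Q=\min\big\{1,\ h^{-\beta-d}\,\mathsf E[N(Q)w_n(M,h)]\big\}.$$
We have $|\sum_{s'\in N}K_j(s,s')|\le Ch^{-d}N(Q)$ and $N(Q)\le M$. By Lemma 5, the event (7) has probability at most $Cr_Q$. Therefore
$$\mathsf P(\lambda(s)\notin I_j(s))\le Cr_Q^A.\tag{8}$$

If $r_Q>0$, define $u<h$ by $u^\beta=r_Qh^\beta/(L+1)$. Since $v_n(x,u)\ge w_n(x,h)-u^\beta$ and $\mathsf EN(Q)\le Lh^d$,
$$\mathsf E[N(Q)v_n(M,u)]\ge r_Qh^{\beta+d}-Lu^\beta h^d=u^\beta h^d.\tag{9}$$
In particular $G_n(u)\ge u^{\beta+d}$, so $u\le h_+$ and $r_Q\le(L+1)(2^jh_+)^\beta$. As $A>p$, (6) and (8) give
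$$\mathsf E|\widetilde\lambda_n(s)-\lambda(s)|^p\le C\sum_{j\ge0}2^{-jp\beta}\min\{1,(2^jh_+)^{A\beta}\}\le Ch_+^{p\beta}.\tag{10}$$

*Integrated loss.* Define a measure on $D$ by
$$\sigma(F)=h_-^{p\beta}|F|+\mathsf E[N(F)\phi(M)].$$
By (2), $\sigma(D)\le2\Phi_{n,p}$. With $u$ as above, $u^{p\beta}h^d\le\sigma(Q)$. This is clear if $u<h_-$, and follows on multiplying (9) by $u^{(p-1)\beta}$ if $h_-\le u\le h_+$. Thus every dyadic cube satisfies
$$r_Q^p\,h_Q^{p\beta+d}\le C\sigma(Q).\tag{11}$$

For $i\ge1$ let $\mathcal B_i$ be the set of dyadic cubes, of all levels, with $r_Q>2^{-i}$. Its maximal members are disjoint, and every member lies in one of them. The sum of $h_{Q'}^{p\beta+d}$ over all dyadic $Q'\subset Q$ equals $h_Q^{p\beta+d}/(1-2^{-p\beta})$. Applying (11) to the maximal members, we get
$$\sum_{Q\in\mathcal B_i}h_Q^{p\beta+d}\le C2^{ip}\sigma(D).$$
Integrating (6) and using (8) and $A>p$,
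$$\mathsf E\|\widetilde\lambda_n-\lambda\|_p^p\le C\sum_Qh_Q^{p\beta+d}r_Q^A\le C\sum_{i\ge1}2^{-(i-1)A}2^{ip}\sigma(D)\le C\Phi_{n,p}.$$

*Uniform loss.* Now let $u=2h_\infty$. We may assume $u^\beta\le1/4$, since otherwise the bound $L$ on the error suffices. Let $T\ge1$ be the largest integer with $\mathrm e^{T-1}u^d\le1$. By the definition of $h_\infty$,
$$G_{n/t}(u)\le\mathrm e^{t-1}u^{\beta+d},\qquad t=1,\dots,T.\tag{12}$$

Fix $j$ with $h=2^{-j}\ge u$, and a measurable function $f$ with $|f|\le1$. For $Q\in\mathcal D_j$ and $i\le n'$ put
$$X_{iQ}=\frac1{nh^d}\sum_{s\in N_i\cap Q}f(s),\qquad U_{iQ}=\frac{N_i(Q)}{nh^d},\qquad Z(f)=\mathsf E\max_Q\Big|\sum_{i}(X_{iQ}-\mathsf EX_{iQ})\Big|.$$
We claim that $Z(f)\le Cu^\beta$. By symmetrization, $Z(f)\le2\mathsf E\max_Q|S_Q|$, where $S_Q=\sum_i\varepsilon_iX_{iQ}$ and the $\varepsilon_i$ are independent symmetric signs. Set
$$U_Q=\sum_iU_{iQ},\qquad W_{Qt}=u^{-\beta}\sum_iU_{iQ}\,v_{n/t}(M_i,u).$$
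By (12) and $h\ge u$, we have $\sum_Q\mathsf EW_{Qt}\le\mathrm e^{t-1}$ for $t\le T$.

Note that $t|X_{iQ}|/u^\beta\le tU_{iQ}/u^\beta\le tM_i/(nu^{\beta+d})$. Using $\ln\cosh y\le|y|\min\{1,|y|\}$ and averaging over the signs only,
$$\ln\mathsf E_\varepsilon\exp(\pm tS_Q/u^\beta)\le\frac t{u^\beta}\sum_iU_{iQ}\,w_{n/t}(M_i,u)\le t(W_{Qt}+U_Q).\tag{13}$$

Let $t_Q$ be the largest $t\in\{1,\dots,T\}$ with $W_{Qt}\le1$, and let $t_Q=1$ if there is none. It does not depend on the signs, and
$$\mathsf E\max_QW_{Qt_Q}\le1+\sum_Q\mathsf EW_{Q1}\le2.$$
The expected number of cubes with $t_Q=t$ is at most $\mathrm e^t$. For $t<T$ this holds because such cubes have $W_{Q,t+1}>1$. For $t=T$ it holds because there are only $h^{-d}\le u^{-d}<\mathrm e^T$ cubes.

Put $Y_Q=|S_Q|/u^\beta-W_{Qt_Q}-U_Q$. By (13), $\mathsf E_\varepsilon\exp(t_QY_Q)\le2$. Since $(y-2)_+\le\mathrm e^{t(y-2)}$ for $t\ge1$,
$$\mathsf E\max_QY_Q\le2+2\,\mathsf E\sum_Q\mathrm e^{-2t_Q}\le2+2\sum_{t\ge1}\mathrm e^{-t}\le4.$$
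Also $\mathsf E\max_QU_Q\le L+Z(1)$. Combining these bounds,
$$Z(f)\le2u^\beta\big(6+L+Z(1)\big).$$
Take $f=1$ first. As $Z(1)$ is finite and $2u^\beta\le1/2$, we get $Z(1)\le6+L$. The claim follows.

Apply the claim to $f=\sum_Q\pi_\alpha^Q/\|\pi_\alpha\|_\infty$ for each $\alpha$. This gives $\mathsf E\|\bar\lambda_{jl}-\mathsf E\bar\lambda_{jl}\|_\infty\le Cu^\beta$ whenever $2^{-j}\ge u$. By (7), Markov's inequality and the independence of the groups, for every $j$,
$$\mathsf P\big(\lambda(s)\notin I_j(s)\text{ for some }s\big)\le C\min\{1,(2^ju)^{A\beta}\}.$$
Taking the supremum in (6) and summing as in (10) gives $\mathsf E\|\widetilde\lambda_n-\lambda\|_\infty^p\le Ch_\infty^{p\beta}$. □

For the lower bounds we must perturb the intensity while keeping the count law exactly equal to $\mu$. Let $\nu$ be the measure on the positive integers with $\nu(x)=x\mu(x)$. Its total mass is $|\nu|=m$. For $\tau>0$, call a finite family $\mathcal Q$ of disjoint cubes in $D$ *$\tau$-admissible* if there are nonnegative measures $\nu_Q$ such that
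$$\sum_{Q\in\mathcal Q}\nu_Q\le\nu,\qquad\int v_\tau(x,h_Q)\,\nu_Q(\mathrm dx)\ge h_Q^{\beta+d}\quad(Q\in\mathcal Q).$$
Fix a $C^\infty$ function $\psi$ with compact support in $(0,1)^d$, such that $\int\psi=0$, $|\psi|\le1$, and $\psi=1$ at the centre of the cube.

**Lemma 6** There is $c_0=c_0(d,\beta,L,m)>0$ with the following property. If $\mathcal Q$ is $\tau$-admissible, there are laws $P_\omega\in\mathcal P(\mu)$, $\omega\in\{0,1\}^{\mathcal Q}$, with intensities
$$\lambda_\omega=m+c_0\sum_{Q\in\mathcal Q}\omega_Qh_Q^\beta\psi^Q.$$
If $\omega'$ is obtained from $\omega$ by changing one coordinate from 0 to 1, the Kullback–Leibler divergence satisfies $\mathrm{KL}(P_{\omega'},P_\omega)\le1/(20\tau)$.

**Proof** Let $\kappa=\min\{1,m\}/2$ and $w_Q(x)=w_\tau(x,h_Q)$. Restrict $\nu_Q$ to the set $\{w_Q>h_Q^\beta\}$, outside which $v_\tau(\cdot,h_Q)$ vanishes. Then multiply it by a factor at most 1 so that
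$$\int w_Q\,\mathrm d\nu_Q=\kappa h_Q^{\beta+d}.\tag{14}$$
It follows that $|\nu_Q|\le\kappa|Q|$. Put $\nu_0=\nu-\sum_Q\nu_Q$. Then $|\nu_0|\ge m/2$, and
$$f_0=\frac1{|\nu_0|}\Big(m-\sum_Q\frac{|\nu_Q|}{|Q|}\mathbf 1_Q\Big)$$
is a probability density on $D$. For $0<\eta\le1/5$, generate a pattern by one of the following mutually exclusive mechanisms, where $x\ge1$ and $Q\in\mathcal Q$.

- With probability $\mu(0)$, the pattern is empty.
- With probability $\nu_0(x)/x$, it consists of $x$ independent points with density $f_0$.
- With probability $\nu_Q(x)/x$, draw a sign $\xi\in\{-1,1\}$ with mean $\eta\omega_Qw_Q(x)$, and then $x$ independent points with density $(\mathbf 1_Q+\xi\psi^Q)/|Q|$.

The process is simple and has count law $\mu$. By (14) its intensity is
$$|\nu_0|f_0+\sum_Q\frac1{|Q|}\int\big(\mathbf 1_Q+\eta\omega_Qw_Q(x)\psi^Q\big)\nu_Q(\mathrm dx)=m+\eta\kappa\sum_Q\omega_Qh_Q^\beta\psi^Q.$$
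The functions $h_Q^\beta\psi^Q$ have uniformly bounded Hölder norms and disjoint supports. The norm of any sum of them is therefore at most twice the largest norm. As $m<L$, we have $\lambda_\omega\in\Sigma(\beta,L)$ for a small $\eta=\eta(d,\beta,L,m)$. Set $c_0=\eta\kappa$.

Given the mechanism and the sign, the law of the pattern does not depend on $\omega$. The divergence of a sign with mean $\theta$ from a symmetric sign is at most $\theta^2$. If $\omega'$ and $\omega$ differ at $Q$, the data processing inequality and (14) give
$$\mathrm{KL}(P_{\omega'},P_\omega)\le\eta^2\int\frac{w_Q(x)^2}x\,\nu_Q(\mathrm dx)\le\frac{\eta^2}{\tau h_Q^{\beta+d}}\int w_Q\,\mathrm d\nu_Q\le\frac1{20\tau}.\qquad\square$$

**Proof of Theorem 1, lower bounds** Let $R$ be the minimax risk in (3), and let $\mathcal Q$ be $n$-admissible. Suppose that $\omega,\omega'$ differ only at $Q$. By Lemma 6 and Pinsker's inequality, $P_\omega^{\otimes n}$ and $P_{\omega'}^{\otimes n}$ are within $1/2$ in total variation. Hence every estimator satisfies
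$$\mathsf E_\omega\int_Q|\widehat\lambda-\lambda_\omega|^p+\mathsf E_{\omega'}\int_Q|\widehat\lambda-\lambda_{\omega'}|^p\ge2^{-p}\int_Q|\lambda_\omega-\lambda_{\omega'}|^p\ge ch_Q^{p\beta+d}.$$
Averaging over $\omega$ and summing over $Q$, as in Assouad's lemma,
$$R\ge cV(\mathcal Q),\qquad\text{where }V(\mathcal Q)=\sum_{Q\in\mathcal Q}h_Q^{p\beta+d}.\tag{15}$$

*Pointwise loss.* A single cube of side at most $h_+$ is $n$-admissible, with $\nu_Q=\nu$. Take the cube centred at $s_0$ with side $h_+\operatorname{dist}(s_0,\partial D)$. The two intensities of Lemma 6 differ at $s_0$ by $ch_+^\beta$. The same two-point inequality, applied at $s_0$, proves the lower bound in (4).

*Integrated loss.* A single cube of side $h_+$ gives $R\ge ch_+^{p\beta+d}$. By (15), it is enough to find an $n$-admissible family with
$$\Phi_{n,p}\le C\big(V(\mathcal Q)+h_+^{p\beta+d}\big).\tag{16}$$
For each $x\ge1$ choose $u(x)\in[h_-,h_+]$ attaining the maximum in $\phi(x)$. Put
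$$\mathcal X_j=\{x:2^{-j}\le u(x)<2^{1-j}\},\qquad m_j=\int_{\mathcal X_j}v_n(x,u(x))\,\nu(\mathrm dx),\qquad n_j=\lfloor2^{j(\beta+d)}m_j\rfloor.$$
Only the finitely many $j$ with $h_-/2<2^{-j}\le h_+$ can occur, and the sums below are over these $j$. We have
$$\Phi_{n,p}\le C\sum_j2^{-j(p-1)\beta}m_j,\qquad m_j\le G_n(h_-)=h_-^\beta\le C2^{-j\beta}.\tag{17}$$

Any disjoint family consisting of at most $n_j$ cubes of side $2^{-j}$ for each $j$ is $n$-admissible. To see this, give each such cube the measure $\nu|_{\mathcal X_j}/n_j$, and use $v_n(x,2^{-j})\ge v_n(x,u(x))$ on $\mathcal X_j$.

Select disjoint dyadic cubes in order of increasing $j$, taking $n_j$ at level $j$. The uncovered set is always a union of cubes of the current level, so the selection can fail only when $D$ is completely covered. If that happens at level $j_0$, stop there. Otherwise put $j_0=\infty$. Call the resulting family $\mathcal Q$. For the completed levels,
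$$\sum_{j<j_0}2^{-j(p-1)\beta}m_j\le\sum_{j<j_0}(n_j+1)2^{-j(p\beta+d)}\le V(\mathcal Q)+Ch_+^{p\beta+d}.$$
If $j_0<\infty$, then $\mathcal Q$ covers $D$ by cubes of side at least $2^{-j_0}$, so $V(\mathcal Q)\ge2^{-j_0p\beta}$. By (17),
$$\sum_{j\ge j_0}2^{-j(p-1)\beta}m_j\le C2^{-j_0p\beta}\le CV(\mathcal Q).$$
This proves (16).

*Uniform loss.* Choose $h\ge h_\infty/2$ and $t$ satisfying the conditions in the definition of $h_\infty$. Choose $j$ with $h/4<2^{-j}\le h/2$, and let $J=\lfloor2\mathrm e^{t-1}\rfloor$. Then
$$2\le J\le2^{jd},\qquad\ln J\ge t/2,\qquad G_{n/t}(2^{-j})\ge J2^{-j(\beta+d)}.$$
So any $J$ cubes of $\mathcal D_j$ form an $(n/t)$-admissible family, with $\nu_Q=\nu/J$. In Lemma 6 take $\omega=0$ and the $J$ unit vectors. Their intensities are $c_02^{-j\beta}$ apart in the uniform norm. The divergence of each $P_\omega^{\otimes n}$ from $P_0^{\otimes n}$ is at most $t/20\le(\ln J)/10$.

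We apply the following case of [17, Theorem 2.5]. Suppose that $J+1\ge3$ parameters are pairwise at distance at least $2\delta$, and that each of their laws has divergence at most $(\ln J)/10$ from the first. Then every estimator has error at least $\delta$ with probability at least $1/7$ under one of these laws. Since $2^{-j}\ge h_\infty/8$, the lower bound in (5) follows. □

**Proof of Theorem 2** Substitute $y=nh^{2\beta+d}$, so that $h^\beta=(y/n)^b$, and let $y_\pm$ correspond to $h_\pm$. Then
$$h^{-\beta}v_n(x,h)=\gamma_n(x,y):=\big(\min\{(n/y)^b,\,x/y\}-1\big)_+.$$
For fixed $y$ this increases to $(x/y-1)_+$ as $n\to\infty$. Hence
$$\Gamma_n(y):=h^{-\beta}G_n(h)\ \uparrow\ \Gamma(y):=\mathsf E[M(M/y-1)_+].$$
The defining equations become $\Gamma_n(y_-)=1$ and $\Gamma_n(y_+)=(y_+/n)^{d/(2\beta+d)}$. It follows that $y_-$ is nondecreasing in $n$, and so is bounded away from zero. Moreover, if $\mathsf P(M>y)>0$, then $\Gamma(y)>0$ and $y_+\ge y$ for all large $n$.

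(i) We have
$$n^{pb}\Phi_{n,p}=\mathsf E\Big[M\max_{y_-\le y\le y_+}y^{pb}\gamma_n(M,y)\Big]\ge y_-^{pb}.\tag{18}$$
If $\mathsf EM^2=\infty$, then $\Gamma\equiv\infty$, so $y_-\to\infty$ and (18) tends to infinity.

Suppose that $\mathsf EM^2<\infty$. Then $c\le y_-\le\mathsf EM^2$. For $y\ge y_-$ and $x\ge1$,
$$y^{pb}\gamma_n(x,y)\le xy^{pb-1}\mathbf 1\{y<x\}\le Cx+x^{pb}.$$
So (18) is bounded if also $\mathsf EM^{1+pb}<\infty$. On the other hand, if $\mu(x)>0$ and $x\ge2\mathsf EM^2$, then $y=x/2$ lies in $[y_-,y_+]$ for large $n$. Fatou's lemma gives
$$\liminf_{n\to\infty}n^{pb}\Phi_{n,p}\ge2^{-pb}\,\mathsf E[M^{1+pb};\,M\ge2\mathsf EM^2],$$
which is infinite if $\mathsf EM^{1+pb}=\infty$.

(ii) We have $n^bh_+^\beta=y_+^b$. If $M\le x_0$, then $c\le y_+\le x_0$. If $M$ is unbounded, then $y_+\to\infty$. This settles the pointwise risk.

For the uniform risk, fix $y>0$ with $\mathsf P(M>y)>0$. Let $t=\lfloor d\ln n/(4\beta+2d)\rfloor$ and $h^{2\beta+d}=yt/n$. Then
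$$h^{-\beta}G_{n/t}(h)=\Gamma_{n/t}(y)\to\Gamma(y)>0,\qquad\mathrm e^{t-1}h^d\to0.$$
Hence $h_\infty^{2\beta+d}\ge yt/n$ for large $n$. We can always take $y=1/2$, and $y$ can be arbitrarily large when $M$ is unbounded.

Conversely, let $M\le x_0$. Every pair $(h,t)$ in the definition of $h_\infty$ has $G_{n/t}(h)>0$, and therefore
$$nh^{2\beta+d}\le x_0t\le x_0\big(1+d\ln(1/h)\big).$$
This implies $h^{2\beta+d}\le x_0(1+\ln n)/n$. □

**Proof of Corollary 3** The case $q>2$ is contained in Theorem 2. By (2) and the monotonicity of $v_n$,
$$\max\{h_-^{2\beta},h_+^{2\beta+d}\}\le\Phi_{n,2}\le2^\beta\sum_hh^\beta G_n(h),\tag{19}$$
where the sum is over $h=2^ih_-\le h_+$, $i\ge0$. Put $z=nh^{\beta+d}$ and $z_\pm=nh_\pm^{\beta+d}$. Integration by parts gives, for $1\le x_1<x_2$,
$$c\ln(x_2/x_1)-C\le\mathsf E[M^q;\,x_1<M\le x_2]\le C\ln(x_2/x_1)+C.\tag{20}$$

Let $1<q<2$. If $z\ge1$ and $h^\beta\le1/2$, then
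$$\tfrac12z\,\mathsf P(M\ge z)\le G_n(h)\le\mathsf E[M\min\{1,M/z\}],$$
so $G_n(h)\asymp z^{1-q}$. Since $G_n$ is monotone, this locates the two roots:
$$h_-\asymp n^{-(q-1)/(q\beta+(q-1)d)},\qquad h_+^{\beta+d}\asymp n^{-(q-1)/q}.$$
In particular $z_-\to\infty$, $h_+\to0$ and $\ln(z_+/z_-)\asymp\ln n$.

The terms of the sum in (19) are of order $n^{1-q}h^{(\beta+d)(1+a-q)}$. If $q>1+a$, the sum has the order $h_-^{2\beta}$ of its first term. If $q<1+a$, it has the order $h_+^{2\beta+d}$ of its last term. Both match the left side of (19).

If $q=1+a$, the sum is $O(n^{-a}\ln n)$. For $z_-<x\le z_+$, the choice $h^{\beta+d}=x/n$ gives $\phi(x)\ge\frac12(x/n)^a$. By (20),
$$\Phi_{n,2}\ge\tfrac12n^{-a}\,\mathsf E[M^q;\,z_-<M\le z_+]\ge cn^{-a}\ln n.$$

Finally let $q=2$, and suppose that $h<1$ and $y=zh^\beta\ge1$. Then
$$\frac1{2z}\mathsf E[M^2;\,2y<M\le z]\le G_n(h)\le\frac1z\mathsf E[M^2;\,y<M\le z]+\mathsf E[M;\,M>z].$$
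By (20), $G_n(h)\le Cz^{-1}(1+\ln(1/h))$, and a matching lower bound holds for small $h$. Hence $h_-^{2\beta+d}\asymp\ln n/n$. The terms in (19) are at most $C\ln n/(nh^d)$, so their sum is $O(h_-^{2\beta})$. □

**Proof of Theorem 4** For a small $\rho>0$, choose disjoint balls $O_j\subset D'$, $j\ge0$, with centres $o_j$ and radii $\rho_j=\rho(j+1)^{-2}$. Let $\zeta_0,\zeta_1,\dots$ be independent of $M$ and of each other, with a common $C^\infty$ density supported in the unit ball. If $M=0$ the pattern is empty. If $2^j\le M<2^{j+1}$, it consists of the points
$$X+2^{-j-2}\rho_j\zeta_i\quad(1\le i\le M),\qquad\text{where }X=o_j+\rho_j\zeta_0/4.$$
The intensity is
$$\lambda=\sum_j\mathsf E[M;\,2^j\le M<2^{j+1}]\,f_j,$$
where $f_j$ is a density supported in $O_j$ whose derivatives of order $r$ are bounded by $C_r\rho_j^{-d-r}$. The weights are $O(2^{-j(q-1)})$. So the series and all its derivatives converge uniformly, and $\lambda$ is $C^\infty$.

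Put $\epsilon_n=n^{-(q-1)/q}$ and $h_n=\epsilon_n^{2/(4+d)}$. We must show that, with high probability, $\mathrm{ISE}(h)\ge ch_n^4$ for all $h>0$.

*Bandwidths $h\le h_n$.* Let $M^*=\max_{i\le n}M_i$. By the tail assumption there is $\eta>0$ such that, for large $n$,
$$\mathsf P\big(\eta n^{1/q}\le M^*\le n^{1/q}/\eta\big)\ge1-\exp(-c\eta^{-q})-C\eta^q\ge1-\delta.$$
Work on this event, and let $j$ and $X$ belong to a largest pattern. Then $2^j\asymp n^{1/q}$, so $\lambda\le C\epsilon_n(\ln n)^{2d}$ on $O_j$. For large $n$, all points of this pattern lie within $h_n$ of $X$.

Choose $r\ge1$ with $\int_{|s|\le r}k\ge1/2$, and let $F$ be the ball with centre $X$ and radius $2rh_n$. For large $n$ we have $F\subset O_j$. Since $k\ge0$, for large $n$ and all $h\le h_n$,
$$\int_F(\widehat\lambda_{nh}-\lambda)\ge\frac{M^*}{2n}-C\epsilon_n(\ln n)^{2d}h_n^d\ge\frac{\eta\epsilon_n}4.$$
The Cauchy–Schwarz inequality gives $\mathrm{ISE}(h)\ge c\epsilon_n^2h_n^{-d}=ch_n^4$.

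*Bandwidths $h>h_n$.* Let $s_1$ denote the first coordinate of $s$. Put $\Lambda_n=n^{-1}\sum_iN_i$ and $\theta=\int\mathrm e^{\mathrm is_1}\lambda(s)\,\mathrm ds$, so that $|\theta|\ge m\cos1$. Let
$$\Delta_0=|\Lambda_n(D)-m|,\qquad\Delta_1=\Big|\int\mathrm e^{\mathrm is_1}\Lambda_n(\mathrm ds)-\theta\Big|.$$
Lemma 5, applied to real and imaginary parts, gives $\mathsf P(\Delta_0+\Delta_1>y\epsilon_n)\le Cy^{-q}$ for $y\ge1$. Hence $\Delta_0+\Delta_1=o_{\mathsf P}(h_n^2)$.

The function $\chi(h)=\int\mathrm e^{\mathrm ihs_1}k(s)\,\mathrm ds$ satisfies $1-\operatorname{Re}\chi(h)\ge c\min\{1,h^2\}$. This follows from Fatou's lemma near zero, the Riemann–Lebesgue lemma near infinity, and continuity and strict positivity in between. Therefore, for all $h>h_n$,
$$\int_{\mathbb R^d}|\widehat\lambda_{nh}-\lambda|\ge\Big|\chi(h)\int\mathrm e^{\mathrm is_1}\Lambda_n(\mathrm ds)-\theta\Big|\ge ch_n^2-\Delta_1.$$
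Outside $D'$ the intensity vanishes, and the mass of $\widehat\lambda_{nh}$ there is at most $\Delta_0+\int_{D'}|\widehat\lambda_{nh}-\lambda|$. It follows that
$$2\inf_{h>h_n}\sqrt{\mathrm{ISE}(h)}\ge ch_n^2-\Delta_0-\Delta_1.$$
The right side exceeds $ch_n^2/2$ with probability tending to one. Combining the two ranges of $h$ proves the theorem. □

## §5. Conclusions

When the dependence within a replicate is unrestricted, the law of the number of points determines the order of the minimax risk over a Hölder ball. For the classical mean integrated square error rate, boundedness of the count can be weakened to a finite second moment and no further. For the classical pointwise and uniform rates, it cannot be weakened unless the dependence is restricted. For power-law counts with infinite variance, no global bandwidth makes the usual estimator with a nonnegative kernel rate-optimal, whereas one estimator built from medians over groups of replicates is rate-optimal for all the count laws considered.

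The minimax results concern expected loss with known $\beta$ and $L$. Sharp constants and adaptation to unknown smoothness are not treated here.
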